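\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,parskip}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Exact Conditions for Identifying an Earnings Process With Dependent Income Shocks: Five Periods for Any Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider earnings that are the sum of a random walk and a moving average of order $q$, with unrestricted dependence between the two shocks of each period. \citet{bm23} identified the moving average coefficients from $q+3$ periods. For every panel length and every coefficient vector, we give a necessary and sufficient condition for nongaussianity at given dates to guarantee identification. No moments are assumed. The required panel length need not grow with $q$. If the transitory shocks are nongaussian, five periods identify almost every coefficient vector of any order $q\ge2$, even with an arbitrary fixed effect, and five cannot be lowered to four. Under one more condition on the first period's shocks, three periods suffice in the original model. Two never do.

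\vspace{0.4cm}
\noindent\textbf{Keywords:} Earnings dynamics, dependent income shocks, short panels, nongaussianity
\end{abstract}

\section{Introduction}

We study the permanent--transitory model of earnings,
\begin{equation}\label{eq:ed}
y_t=(\eta_1+\cdots+\eta_t)+(\xi_t+a_1\xi_{t-1}+\cdots+a_q\xi_{t-q}),\qquad t=1,\ldots,T.
\end{equation}
Here $y_t$ is the residual log earnings of a randomly drawn worker, $\eta_t$ is a permanent shock and $\xi_t$ is a transitory shock. The distributions of the shocks are unknown and may change over time, and $\eta_t$ and $\xi_t$ may be dependent in any way. We ask when the distribution of $(y_1,\ldots,y_T)$ determines $\bm a=(a_1,\ldots,a_q)$.

Semiparametric identification of earnings processes with serially dependent transitory income is studied by \citet{hms19}. Correlation between the two shocks is a known obstacle: \citet{eb14} show that, if it is unrestricted, the usual persistent--transitory decomposition is only set identified. The closest work to ours, and to our knowledge the best result for \eqref{eq:ed} with dependent shocks, is \citet{bm23}. His main theorem identifies $\bm a$ when $\xi_1$ is nongaussian, $T\ge q+3$ and $a_1,a_q\notin\{0,1\}$. He also shows that $q+1$ periods suffice if independence of $\eta_1$ and $\xi_1$ is imposed, and that covariances do not identify $a_1$ when $q=1$.

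We determine exactly which statements of the form ``if $\xi_t$ is nongaussian for all $t\in J$, then $\bm a$ is identified'' are true (Theorem~\ref{th:exact}). For a single date the answer has a closed form, which contains Ben-Moshe's theorem (Theorem~\ref{th:one}). We then show that additional nongaussian shocks substitute for periods of data. For almost every $\bm a$, the sharp number of periods falls from $q+3$ to five (Theorem~\ref{th:five}), and to three once a special form of dependence is excluded (Theorem~\ref{th:three}). If the transitory shocks are identically distributed, the five-period result uses no more nongaussianity than Ben-Moshe's theorem.

Removing terms from a log characteristic function by directional derivatives is the classical method behind the Darmois--Skitovich theorem and the uniqueness theorem for independent factors in \citet[Theorem 10.3.1]{klr73}. \citet{bm21,bm23} applies it to dependent unobservables, and Lemma~\ref{lma:line} below is a version of it. Reassembling a sequence from overlapping pieces is familiar from DNA sequencing \citep{pevzner89}. Here the pieces are known only up to scale, and some can be hidden inside a pair of dependent shocks. Our contribution is to characterize this hiding exactly and to derive the resulting panel lengths.

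\section{Identification}

We begin with the independence assumption of \citet{bm23}.

\begin{assumption}\label{as:ind}
The blocks $\xi_{1-q},\ldots,\xi_0,(\eta_1,\xi_1),\ldots,(\eta_T,\xi_T)$ are mutually independent.
\end{assumption}

Throughout, $q\ge1$, $a_q\ne0$, and constants count as gaussian. A \emph{rival} is a vector $\wt{\bm a}$ with $\wt a_q\neq0$ that generates the same distribution of $(y_1,\ldots,y_T)$ from some shocks satisfying the maintained independence assumption. Nothing else is required of those shocks. We say that $\bm a$ is \emph{identified} if every rival equals $\bm a$. A set of dates $J\subseteq\{1-q,\ldots,T\}$ \emph{identifies} $\bm a$ if $\bm a$ is identified whenever Assumption~\ref{as:ind} holds and $\xi_t$ is nongaussian for all $t\in J$.

Put $a_0=1$, $a_j=0$ for $j>q$, and
\[
\epsilon_t=\eta_t+\xi_t,\qquad c_j=a_j-a_{j+1}\quad(j\ge0).
\]
Then $a_k=\sum_{j\ge k}c_j$. In particular $c_q=a_q$ and $c_0+\cdots+c_q=1$. Let $\bm e_1,\ldots,\bm e_T$ be the unit vectors of $\R^T$ and let $\bm x=(y_1,y_2-y_1,\ldots,y_T-y_{T-1})'$. Model \eqref{eq:ed} is equivalent to
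\begin{equation}\label{eq:x}
\bm x=\sum_{t=1}^T\epsilon_t\bm e_t-\sum_{t=1-q}^T\xi_t\bm b_t,\qquad
\bm b_t=\begin{cases}
\sum_{i=t+1}^Tc_{i-t-1}\bm e_i,&t\ge1,\\[2pt]
-a_{1-t}\bm e_1+\sum_{i=2}^Tc_{i-t-1}\bm e_i,&t\le0.
\end{cases}
\end{equation}
The shocks of date $t$ move $\bm x$ within the subspace $E_t=\spn(\bm e_t,\bm b_t)$ if $t\ge1$, and within $E_t=\R\bm b_t$ if $t\le0$. Tildes denote the same objects computed from $\wt{\bm a}$.

Let $S(\wt{\bm a})$ be the smallest set $S\subseteq\R^T$ that contains every $\wt E_t$ and obeys the rule
\begin{equation}\label{eq:rule}
\text{if $t\ge1$ and $S$ meets $E_t\setminus\R\bm e_t$, then $E_t\subseteq S$.}
\end{equation}
This set is a finite union of lines and planes. It is computed by applying the rule at most $T$ times.

\begin{theorem}\label{th:exact}
Fix any $T$, $q$, $\bm a$, $\wt{\bm a}$ and $J$. The following are equivalent.
\begin{enumerate}
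\item[(i)] There are shocks satisfying Assumption~\ref{as:ind}, with $\xi_t$ nongaussian for all $t\in J$, for which $\wt{\bm a}$ is a rival of $\bm a$.
\item[(ii)] $\bm b_t\in S(\wt{\bm a})$ for all $t\in J$.
\end{enumerate}
Hence $J$ identifies $\bm a$ if and only if $\wt{\bm a}=\bm a$ is the only solution of (ii).
\end{theorem}

The proof has two parts. If $\bm b_t$ is outside $S(\wt{\bm a})$, the shift structure of the model lets us isolate $\xi_t$ and show that it is gaussian. If $\bm b_t$ is inside, we construct dependent shocks that pass a Laplace component of $\xi_t$ from plane to plane until the rival can account for it. The constructed shocks have all moments, so assuming moments would not change the criterion.

The next theorem solves the criterion for one nongaussian shock in the sample period. Let $m$ be the smallest $j$ with $c_j\ne0$, which is the number of leading ones in $(a_1,\ldots,a_q)$.

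\begin{theorem}\label{th:one}
Let $1\le t\le T$. The set $J=\{t\}$ identifies $\bm a$ if and only if $\bm a\ne(1,\ldots,1)$ and $T\ge t+q+m+2$.
\end{theorem}

The case $t=1$, $m=0$ gives Ben-Moshe's theorem without the restrictions $a_1\neq0$ and $a_q\neq1$. It also shows that $q+3$ cannot be reduced if only $\xi_1$ is known to be nongaussian.

Shorter panels become possible when shocks from before the sample are nongaussian. For this result a weaker independence assumption is enough.

\begin{assumption}\label{as:weak}
The blocks $\xi_{1-q},\ldots,\xi_0,\xi_1$, $(\eta_2,\xi_2)$ and $(\eta_3,\xi_3,\ldots,\eta_T,\xi_T)$ are mutually independent.
\end{assumption}

Assumption~\ref{as:weak} says nothing about $\eta_1$. It may therefore include a fixed effect and past permanent shocks, and it may depend on all other shocks. Serial dependence from date 3 onward is also unrestricted.

\begin{assumption}\label{as:ratio}
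The numbers $c_0,\ldots,c_q$ are nonzero, and the ratios $\rho_j=c_{j+1}/c_j$, $j=0,\ldots,q-1$, are distinct.
\end{assumption}

Assumption~\ref{as:ratio} holds for Lebesgue almost every $\bm a$. Some restriction on $\bm a$ is unavoidable: if $\bm a=(1,\ldots,1)$, every nonzero multiple of $\bm a$ satisfies Theorem~\ref{th:exact}(ii) for all $T$ and $J$.

\begin{theorem}\label{th:five}
Let $q\ge2$ and $0\le g\le q-2$, and let Assumption~\ref{as:ratio} hold.
\begin{enumerate}
\item[(i)] Suppose that Assumption~\ref{as:weak} holds, that $\xi_1$ is nongaussian, and that every run of consecutive gaussian shocks among $\xi_{3-q},\ldots,\xi_0$ has length at most $g$. If $T\ge g+5$, then $\bm a$ is identified.
\item[(ii)] Suppose that $D=a_1-a_{g+2}+\rho_{g+1}a_{g+1}\ne0$. If $T\le g+4$, then the set of all dates $t$ with $t\le-g$ or $t\ge1$ does not identify $\bm a$.
\end{enumerate}
\end{theorem}

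The condition $D\neq0$ holds whenever $1>a_1>\cdots>a_q>0$, and so, $D$ being rational in $\bm a$, for almost every $\bm a$. The bound $g+5$ is therefore sharp for each $g$, even under Assumption~\ref{as:ind}. At $g=q-2$ only $\xi_1$ is required to be nongaussian, and the bound is $q+3$. At $g=0$ the bound is five, whatever the order. In the proof, each nongaussian shock reveals a window of consecutive $c_j$'s up to scale, but not the position of the window. A counting argument shows that the windows fit together in only one way.

The lower bounds are worst-case statements, in which some true or rival shocks may be constant. They come from distributions in which $\xi_t$ is independent of the total shock $\epsilon_t$, so that a rival can postpone $\xi_t$ to a later date. The next assumption excludes this at date 1. Let $\varphi$ be the log characteristic function of $(\epsilon_1,\xi_1)$.

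\begin{assumption}\label{as:dep}
There is no neighbourhood of the origin on which $\varphi(u_1,u_2)-\varphi(u_1,0)-\varphi(0,u_2)$ is a polynomial.
\end{assumption}

This rules out a local form of the $Q$-independence of \citet{ks16}. It holds if $\xi_1$ is nongaussian and $\eta_1-\beta\xi_1$ is independent of $\xi_1$ for some $\beta\ne-1$, which includes independent shocks. For bounded shocks it says only that $\epsilon_1$ and $\xi_1$ are not independent.\footnote{In the first case $\partial_1\partial_2\varphi=(1+\beta)\varphi_{\xi_1}''((1+\beta)u_1+u_2)$, which is not a polynomial by Theorem~\ref{th:classic}. In the second case, suppose that the difference is a polynomial $Q$. On each line through the origin, $e^Q$ is a quotient of entire functions of order at most one, so $\deg Q\le1$. Since $Q$ vanishes on both axes, $Q=0$, and analyticity gives independence.}

\begin{theorem}\label{th:three}
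Suppose that Assumptions~\ref{as:ind} and~\ref{as:dep} hold.
\begin{enumerate}
\item[(i)] If $T\ge q+2$, then $\bm a$ is identified.
\item[(ii)] If $T\ge3$ and $\xi_{2-q},\ldots,\xi_0$ are nongaussian, then $\bm a$ is identified unless it is a zero of a nonzero polynomial that depends only on $q$ and $\varphi$.
\end{enumerate}
Under the conditions of (i) or (ii), $q$ is also the smallest order that fits the data. If $T\le2$, then $\bm a$ is not identified under any distribution of the shocks.
\end{theorem}

The exceptional set in (ii) is written out in the proof. If $\eta_1$ and $\xi_1$ happen to be independent, it is enough that Assumption~\ref{as:ratio} holds and that $a_1,\ldots,a_q$ are nonzero with distinct successive ratios.

Without Assumption~\ref{as:dep}, a lower order can fit for every $T$. Let $a_1\ne0$ and let $\epsilon_t$ be independent of $\xi_t$ at every date. The same earnings are then generated by the model of order $q-1$ with $\wt a_j=a_{j+1}/a_1$, $\wt\xi_t=a_1\xi_{t-1}$, $\wt\eta_1=\epsilon_1$ and $\wt\eta_t=\epsilon_t-\xi_{t-1}$ for $t\ge2$.

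\section{Summary}

Whether nongaussianity at given dates guarantees identification of the moving average coefficients is decided by a finite criterion on lines and planes. If only the first transitory shock is known to be nongaussian and $a_1\neq1$, exactly $q+3$ periods are needed. If all transitory shocks are nongaussian, the number is $\min\{q+3,5\}$ for almost every coefficient vector. It is three if, in addition, the first period's shocks satisfy Assumption~\ref{as:dep}.

\appendix
\section{Appendix}

We use two classical results; see also \citet{klr73}.

\begin{theorem}\label{th:classic}
(a) \citep{mar39} A random variable whose log characteristic function agrees with a polynomial near the origin is gaussian. (b) \citep{cramer36} If a finite sum of independent random variables is gaussian, then so is each summand.
\end{theorem}

Log characteristic functions are the continuous branches that vanish at the origin. We work on a ball small enough that none of the characteristic functions involved has a zero. Derivatives are taken in the sense of generalized functions, so no moments are needed. Such derivatives commute and obey the chain rule for surjective linear maps. A generalized function on a convex open set is a polynomial if all its derivatives of some order vanish. If $\bm Z$ takes values in a subspace $F$ and $\bm h\perp F$, then the directional derivative $\partial_{\bm h}$ annihilates the log characteristic function $\varphi_{\bm Z}$.

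\begin{lemma}\label{lma:line}
Let $\sum_i\bm Z_i$ and $\sum_j\wt{\bm Z}_j$ be two finite sums, each of independent random vectors, with the same distribution. Let $\bm Z_i$ and $\wt{\bm Z}_j$ take values in subspaces $F_i$ and $\wt F_j$. Suppose that $\bm w\ne\bm0$ lies in no $\wt F_j$, and in no $F_i$ of dimension two or more. Then every $\bm Z_i$ with $F_i=\R\bm w$ is gaussian.
\end{lemma}

\textbf{Proof of Lemma~\ref{lma:line}:}
Write the sum of the $\bm Z_i$ with $F_i=\R\bm w$ as $\zeta\bm w$. Near the origin,
\[
\varphi_\zeta(\bm w'\bm s)=\sum_j\varphi_{\wt{\bm Z}_j}(\bm s)-\sum_{i:\,\bm w\notin F_i}\varphi_{\bm Z_i}(\bm s).
\]
For each of the $N$ terms on the right, choose $\bm h$ orthogonal to its subspace with $\bm h'\bm w=1$. Applying all $N$ derivatives $\partial_{\bm h}$ gives $\varphi_\zeta^{(N)}=0$ near zero. So $\varphi_\zeta$ is a polynomial there, and the two parts of Theorem~\ref{th:classic} finish the proof. \hfill$\square$

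\medskip
\textbf{Proof of Theorem~\ref{th:exact}:}
Write $S=S(\wt{\bm a})$. For $t\ge1$ we have $\R\bm e_t\subseteq\wt E_t\subseteq S$, and $\bm b_t$ is either zero or outside $\R\bm e_t$. Thus \eqref{eq:rule} gives
\begin{equation}\label{eq:iff}
\bm b_t\in S\iff E_t\subseteq S,\qquad t\ge1.
\end{equation}

\emph{(i) implies (ii).} Let $\wt{\bm a}$ be a rival. We show that $\xi_t$ is gaussian whenever $\bm b_t\notin S$.

\emph{Step 1. If $t\ge1$ and $\bm b_t\notin S$, then $E_t\cap E_\tau=\{\bm0\}$ for all $\tau\ge1$ with $\tau\neq t$.}
Suppose otherwise, and let $k=\min(t,\tau)$ and $d=|t-\tau|$. Vectors in $E_{k+d}$ have $k$th coordinate zero, so a nonzero common vector is a multiple of $\bm b_k$. Hence $\bm b_k\in E_{k+d}$.

Set $\bm e_i=\bm b_i=\bm0$ and $E_i=\{\bm0\}$ for $i>T$. The linear map $\bm e_i\mapsto\bm e_{i+1}$ sends $\bm b_i$ to $\bm b_{i+1}$ and $E_i$ onto $E_{i+1}$ for all $i\ge1$. Therefore $\bm b_i\in E_{i+d}$ for every $i\ge k$. Downward induction on $i$, using \eqref{eq:iff}, gives $E_i\subseteq S$ for all $i\ge k$. This contradicts $\bm b_t\notin S$.

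\emph{Step 2. Dates $t\ge1$.}
Let $\bm b_t\notin S$, and let $\Pi$ delete the $t$th coordinate. Then $\bm w=\Pi\bm b_t\neq\bm0$. A subspace $F$ can satisfy $\bm w\in\Pi F$ only if it meets $E_t\setminus\R\bm e_t$. No $\wt E_\tau$ does so, by \eqref{eq:rule}. No $E_\tau$ with $\tau\ge1$ and $\tau\ne t$ does so, by Step 1. The remaining spaces, $\Pi E_t$ and $\Pi E_\tau$ for $\tau\le0$, have dimension at most one. Lemma~\ref{lma:line}, applied to $\Pi\bm x$, shows that $\xi_t$ is gaussian. It shows the same for every $\xi_\tau$ with $\tau\le0$ and $\bm b_\tau\in E_t\setminus\R\bm e_t$.

\emph{Step 3. Dates $\tau\le0$.}
Let $\bm b_\tau\notin S$. If $\bm b_\tau\in E_t$ for some $t\ge1$, then $\bm b_t\notin S$ by \eqref{eq:iff}, and $\bm b_\tau\notin\R\bm e_t$. So $\xi_\tau$ is gaussian by Step 2. Otherwise Lemma~\ref{lma:line} applies directly to $\bm x$ with $\bm w=\bm b_\tau$.

\emph{(ii) implies (i).} Let $\mathcal M$ and $\wt{\mathcal M}$ be the sets of distributions of $\bm x$ that $\bm a$ and $\wt{\bm a}$ can generate under Assumption~\ref{as:ind}. Both are closed under convolution and under rescaling of $\bm x$. Every distribution on one of the spaces $E_t$ belongs to $\mathcal M$, and likewise for $\wt E_t$ and $\wt{\mathcal M}$.

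Let $\Lambda_{\bm v}$ be the distribution of $\zeta\bm v$, where $\zeta$ is Laplace with characteristic function $1/(1+s^2)$. Define
\[
G=\{\bm v\in\R^T:\ \Lambda_{\bm v}*\mu\in\wt{\mathcal M}\text{ for some }\mu\in\mathcal M\}.
\]
The set $G$ contains every $\wt E_t$ and is closed under scalar multiplication. We show that it obeys \eqref{eq:rule}, so that $S\subseteq G$.

Let $t\ge1$ and $\bm u\in G\cap(E_t\setminus\R\bm e_t)$, and choose $\mu\in\mathcal M$ with $\Lambda_{\bm u}*\mu\in\wt{\mathcal M}$. Any $\bm v\in E_t$ can be written as $\lambda_1\bm e_t+\lambda_2\bm u$. To show that $\bm v\in G$, we may rescale so that $|\lambda_1|+|\lambda_2|\le1$. The sum of two independent Laplace variables has the twice continuously differentiable density $f(z)=\frac14(1+|z|)e^{-|z|}$, with
\[
f'(z)=-\tfrac14ze^{-|z|},\qquad f''(z)=\tfrac14(|z|-1)e^{-|z|}.
\]
Following the usual formula for Laplace deconvolution, consider
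\[
\big[1-(\lambda_1\partial_1+\lambda_2\partial_2)^2\big]f(z_1)f(z_2).
\]
This function is nonnegative because $|f'|\le f$ and $|f''|\le f$. Its Fourier transform is
\[
\frac{1+(\lambda_1s_1+\lambda_2s_2)^2}{(1+s_1^2)^2(1+s_2^2)^2},
\]
so it is the density of a random pair $(U_1,U_2)$. Let $\nu\in\mathcal M$ be the distribution of $U_1\bm e_t+U_2\bm u$. Comparing characteristic functions gives $\Lambda_{\bm v}*\nu=\Lambda_{\bm e_t}*\Lambda_{\bm e_t}*\Lambda_{\bm u}*\Lambda_{\bm u}$. Hence
\[
\Lambda_{\bm v}*(\nu*\mu*\mu)=\Lambda_{\bm e_t}*\Lambda_{\bm e_t}*(\Lambda_{\bm u}*\mu)*(\Lambda_{\bm u}*\mu)\in\wt{\mathcal M},
\]
and $\bm v\in G$.

By (ii), each $t\in J$ now has a $\mu_t\in\mathcal M$ with $\Lambda_{\bm b_t}*\mu_t\in\wt{\mathcal M}$. Take shocks that generate the convolution of the $\mu_t$ under $\bm a$. For each $t\in J$, add a new independent Laplace variable to $\xi_t$, holding $\epsilon_t$ fixed if $t\ge1$. Assumption~\ref{as:ind} still holds, and these $\xi_t$ are nongaussian by Theorem~\ref{th:classic}(b). The distribution of $\bm x$ is the convolution of the $\Lambda_{\bm b_t}*\mu_t$, which lies in $\wt{\mathcal M}$. \hfill$\square$

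\medskip
\textbf{Proof of Theorem~\ref{th:one}:}
Note that $\bm a=(1,\ldots,1)$ if and only if $m=q$.

\emph{Sufficiency.} Let $m<q$ and $T\ge t+q+m+2$. We claim that if some $\bm v=\bm b_t+\lambda\bm e_t$ lies in $\wt E_\tau$, then $\tau=t$ and $\wt{\bm a}=\bm a$.

The vector $\bm v$ has nonzero entries in the distinct positions $t+m+1$ and $t+q+1$, and none after the latter. If $\tau\le0$, vectors in $\wt E_\tau$ vanish after position $q+1$. So $\tau\ge1$. Vectors in $\wt E_\tau$ then vanish before position $\tau$, so $\tau\le t+m+1$ and $\tau+q+1\le T$. Write $\bm v=\alpha\bm e_\tau+\beta\wt{\bm b}_\tau$. Since $\bm v$ has at least two nonzero entries, $\beta\ne0$. Since $\wt c_q\ne0$, the last nonzero entry of $\bm v$ is in position $\tau+q+1$. Thus $\tau=t$ and $c_j=\beta\wt c_j$ for $j=0,\ldots,q$. Both sequences sum to one, so $\beta=1$, proving the claim.

Now let $\wt{\bm a}\ne\bm a$. Let $S_0$ be the union of all the $\wt E_\tau$ and of the $E_\tau$ with $\tau\ge1$ and $\tau\ne t$. The claim, applied to $\wt{\bm a}$ and to $\bm a$ itself, shows that $S_0$ does not meet $E_t\setminus\R\bm e_t$. So $S_0$ obeys \eqref{eq:rule}, contains $S(\wt{\bm a})$, and omits $\bm b_t$. By Theorem~\ref{th:exact}, $\{t\}$ identifies $\bm a$.

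\emph{Necessity.} Put $\tau=t+m+1$. If $m=q$ or $T<\tau$, then $\bm b_t$ is a multiple of a unit vector, so it lies in $S(\wt{\bm a})$ for every $\wt{\bm a}$. The remaining case is $m<q$ and $\tau\le T\le\tau+q$. For small $\lambda\ne0$ define
\[
\wt c_j=\lambda c_{m+1+j}\quad(0\le j<q),\qquad \wt c_q=1-\lambda a_{m+1}\ne0.
\]
These numbers sum to one, so they define a vector $\wt{\bm a}$. Different values of $\lambda$ give different vectors because $c_q\ne0$. Since $T\le\tau+q$, the number $\wt c_q$ does not appear in $\wt{\bm b}_\tau$. Hence $\bm b_t=c_m\bm e_\tau+\lambda^{-1}\wt{\bm b}_\tau\in\wt E_\tau$. By Theorem~\ref{th:exact}, $\{t\}$ does not identify $\bm a$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{th:five}:}
\emph{Part (i).} Discard later periods so that $T=g+5$, and use only $(x_2,\ldots,x_T)$, which does not involve $\eta_1$. By \eqref{eq:x}, the independent blocks of Assumption~\ref{as:weak} move this vector within the following subspaces:
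\begin{align*}
\xi_{1-j}:&\quad \R\bm w_j,\quad\text{where }\bm w_j=(c_j,\ldots,c_{j+g+3}),\quad j=0,\ldots,q,\\
(\eta_2,\xi_2):&\quad V=\spn\big((1,0,\ldots,0),\,(0,c_0,\ldots,c_{g+2})\big),\\
\text{later shocks}:&\quad H=\{\text{vectors with first coordinate zero}\}.
\end{align*}
A rival has the corresponding spaces $\R\wt{\bm w}_k$, $\wt V$ and $H$.

Let $K$ be the set of $j\in\{0,\ldots,q-2\}$ for which $\xi_{1-j}$ is nongaussian. Then $0\in K$, consecutive elements of $K$ differ by at most $g+1$, and $\max K\ge q-2-g$.

\emph{Step 1. Each window occurs in the rival.}
Let $j\in K$. Then $\bm w_j\notin H$ because $c_j\ne0$, and $\bm w_j\notin V$ because $\rho_{j+1}\ne\rho_0$. By Lemma~\ref{lma:line}, either $\bm w_j\in\R\wt{\bm w}_k$ for some $k$, or $\bm w_j\in\wt V$. Choose one alternative that holds, and set $d_j=k-j$ in the first case and $d_j=-1-j$ in the second. Since $c_{j+1}\neq0$, there is $\lambda_j\ne0$ with
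\begin{equation}\label{eq:window}
\wt c_{i+d_j}=\lambda_jc_i\qquad\text{whenever } j\le i\le j+g+3\text{ and }i+d_j\ge0.
\end{equation}
The condition $i+d_j\ge0$ is automatic for $i>j$.

\emph{Step 2. Counting.}
Say that a position $\ell\in\{0,\ldots,q-1\}$ \emph{carries} $\rho_i$ if $\wt c_\ell\ne0$ and $\wt c_{\ell+1}=\rho_i\wt c_\ell$. A position carries at most one ratio. By \eqref{eq:window},
\begin{equation}\label{eq:carry}
i+d_j\text{ carries }\rho_i\qquad\text{whenever } j\le i\le\min(j+g+2,\,q-1)\text{ and }i+d_j\ge0.
\end{equation}
Here $i+d_j\le q-1$ because $\wt c_{i+d_j+1}\ne0$. For each $i\in\{1,\ldots,q-1\}$ there is $j\in K$ with $j<i\le j+g+1$. So each of the $q-1$ ratios $\rho_1,\ldots,\rho_{q-1}$ is carried. There are only $q$ positions, and therefore:
\begin{enumerate}
\item[(A)] at most one position carries none of $\rho_1,\ldots,\rho_{q-1}$;
\item[(B)] at most one of $\rho_1,\ldots,\rho_{q-1}$ is carried by more than one position.
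\end{enumerate}

\emph{Step 3. All shifts are zero.}
Let $j=\max K$. Since $j<q$ and $j+g+3\ge q+1$, equation \eqref{eq:window} gives $\wt c_{q+d_j}\ne0$ and $\wt c_{q+d_j+1}=0$. The first implies $d_j\le0$. If $d_j<0$, the second implies $q+d_j+1\le q-1$, because $\wt c_q\ne0$. The two positions $q+d_j$ and $q+d_j+1$ then carry no ratio, contrary to (A). So $d_j=0$.

Next let $j<k$ be consecutive elements of $K$ with $d_k=0$. Then $k\ge1$ and $k+1\le\min(j+g+2,q-1)$. By \eqref{eq:carry}, the ratios $\rho_k$ and $\rho_{k+1}$ are carried by $k$ and $k+1$ respectively, and also by $k+d_j$ and $k+1+d_j$. By (B), $d_j=0$. Downward induction gives $d_j=0$ for all $j\in K$.

The windows cover the indices $0,\ldots,q$, and consecutive windows share a nonzero entry. So all the $\lambda_j$ are equal, and $\wt c_i=\lambda_0c_i$ for all $i$. Both sequences sum to one, so $\wt{\bm a}=\bm a$.

\emph{Part (ii).} Define
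\[
\wt c_j=c_{j+1}/D\quad(0\le j\le g+1),\qquad \wt c_j=\rho_{g+1}c_j/D\quad(g+1\le j\le q).
\]
The two formulas agree at $j=g+1$. The $\wt c_j$ sum to one and $\wt c_q\ne0$, so they define a vector $\wt{\bm a}$. It differs from $\bm a$ because $\wt c_1/\wt c_0=\rho_1\ne\rho_0$.

For $t\le-g$, the vector $\bm b_t$ is linear in $c_{g+1},\ldots,c_q$, so $\bm b_t=(D/\rho_{g+1})\wt{\bm b}_t$. For $1\le t<T$, the vector $\wt{\bm b}_{t+1}$ involves only $\wt c_0,\ldots,\wt c_{g+1}$, because $T\le g+4$. So $\bm b_t=c_0\bm e_{t+1}+D\wt{\bm b}_{t+1}\in\wt E_{t+1}$. Finally $\bm b_T=\bm0$. Theorem~\ref{th:exact} completes the proof. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{th:three}:}
If $T\le2$ and $\wt a_1\ne1$, then $\wt E_1=\R^T$. Every such $\wt{\bm a}$ generates any given distribution of $\bm x$ from its date 1 shocks alone, so $\bm a$ is not identified.

For the rest of the proof we allow a rival to be any $\wt{\bm a}\in\R^q$, possibly with $\wt a_q=0$. This covers the assertion about lower orders.

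Let $\psi=\partial_1\partial_2\varphi$. If $\psi$ were a polynomial near the origin, then $\varphi$ would be the sum of a polynomial, a function of $u_1$ and a function of $u_2$. Assumption~\ref{as:dep} excludes this. It follows that $(\partial_1-\gamma\partial_2)\psi$ is a polynomial near the origin for at most one real $\gamma$, since two values would make both partial derivatives of $\psi$ polynomials. Call this value $\gamma^*$ if it exists.

\emph{A preliminary claim.} Suppose that $\bm b_1\ne\bm0$ and that $\wt{\bm a}$ is a rival. Define the finite set
\[
\Gamma=\{\gamma\ne0:\ \gamma\bm e_1-\bm b_1\in E_\tau\cup\wt E_\tau\text{ for some }\tau\le0\}.
\]
We claim that
\begin{equation}\label{eq:plane}
\wt E_1\ne E_1\quad\Longrightarrow\quad\prod_{\gamma\in\Gamma}(\partial_1-\gamma\partial_2)\,\psi\ \text{ is a polynomial near the origin.}
\end{equation}
In particular, $\Gamma=\emptyset$ implies $\wt E_1=E_1$.

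To prove \eqref{eq:plane}, equate the log characteristic functions of $\bm x$ in the two models. The true date 1 term is $\varphi(\pi\bm s)$, where $\pi\bm s=(s_1,-\bm b_1'\bm s)$ maps onto $\R^2$. The derivative $\partial_{\bm h}$ acts on $\varphi$ as $\partial_{\pi\bm h}$. We remove all other terms as follows.
\begin{itemize}
\item Take $\bm h=\bm e_1$, so $\pi\bm h=(1,0)$. This removes all terms dated 2 or later, and all presample terms whose space is $\R\bm b_1$.
\item Since $\wt E_1\ne E_1$, we have $\bm b_1\notin\wt E_1$. Take $\bm h\perp\wt E_1$ with $\pi\bm h=(0,1)$. This removes the rival's date 1 term, and all presample terms whose space is $\R\bm e_1$.
\item For each $\gamma\in\Gamma$, take $\bm h$ with $\pi\bm h=(1,-\gamma)$. Then $\bm h\perp\gamma\bm e_1-\bm b_1$. These derivatives remove the other presample terms whose space is a line in $E_1$.
\item Each of the $N$ remaining terms has a space $F$ with $F\cap E_1=\{\bm0\}$. Hence $\pi(F^\perp)=\R^2$, and the term can be removed by a derivative that acts on $\varphi$ as $\partial_1$ or as $\partial_2$, at our choice.
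\end{itemize}
All derivatives of order $N$ of the expression in \eqref{eq:plane} therefore vanish near the origin. This proves the claim.

\emph{Part (i).} Coordinate $q+2$ of $\bm b_1$ is $c_q\ne0$, whereas this coordinate vanishes on $E_\tau$ and $\wt E_\tau$ for $\tau\le0$. So $\Gamma=\emptyset$ and $\wt E_1=E_1$. Thus $(\wt c_0,\ldots,\wt c_q)$ is a multiple of $(c_0,\ldots,c_q)$. Both sum to one, so $\wt{\bm a}=\bm a$.

\emph{Part (ii).} By part (i) we may take $q\ge2$, and by discarding periods we may take $T=3$. We impose three conditions on $\bm a$:
\begin{enumerate}
\item[(C1)] Assumption~\ref{as:ratio} holds.
\item[(C2)] The coefficients $a_1,\ldots,a_q$ are nonzero, and the ratios $r_k=a_{k+1}/a_k$, $k=1,\ldots,q$, are distinct. Here $r_q=0$.
\item[(C3)] If $\gamma^*$ exists, then $(\gamma^*-1+a_1)a_{i+1}\ne(\gamma^*-1+a_2)a_i$ for $i=2,\ldots,q$.
\end{enumerate}
These exclude the zeros of finitely many nonzero polynomials; in (C3), the monomial $a_2a_i$ does not cancel. If $\eta_1$ and $\xi_1$ are independent, then $\gamma^*=1$ and (C3) follows from (C2).

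For $k=1,\ldots,q$ we have $\bm b_{1-k}=(-a_k,c_k,c_{k+1})'$. Taking cumulative sums of coordinates is a linear bijection, under which
\[
-\bm b_{1-k}\mapsto\bm p_k=(a_k,a_{k+1},a_{k+2}),\qquad
\gamma\bm e_1-\bm b_1\mapsto(\gamma,\ \gamma-1+a_1,\ \gamma-1+a_2).
\]
By (C1), the pairs $(c_k,c_{k+1})$, $k=0,\ldots,q$, are nonzero and pairwise nonproportional. So the $\bm p_k$ are pairwise nonproportional, no $\bm b_{1-k}$ lies in $E_1$, and at most one lies in $\wt E_1$. Since $a_k\ne0$, none lies in a space dated 2 or later in either model.

Call $k$ \emph{matched} if $\bm p_k$ is a multiple of one of $\wt{\bm p}_1,\ldots,\wt{\bm p}_q$. By Lemma~\ref{lma:line}, every $k\le q-1$ with $\bm b_{1-k}\notin\wt E_1$ is matched.

\emph{Case 1: $k=1$ is matched.}
At most one $k^*\in\{2,\ldots,q-1\}$ is unmatched. Write $\wt r_\ell=\wt a_{\ell+1}/\wt a_\ell$ where this is defined. For each matched $k\le q-1$, the pair $(r_k,r_{k+1})$ occurs as some $(\wt r_\ell,\wt r_{\ell+1})$. Hence all of the distinct nonzero numbers $r_1,\ldots,r_{q-1}$ occur among $\wt r_1,\ldots,\wt r_{q-1}$; for $r_{k^*}$, use the match of $k^*-1$.

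It follows that $\wt a_1,\ldots,\wt a_q$ are nonzero and that $(\wt r_1,\ldots,\wt r_q)$ is a permutation of $(r_1,\ldots,r_q)$ ending in $r_q=0$. In this permutation, $r_{k+1}$ immediately follows $r_k$ for every $k\le q-1$ other than $k^*$. So it consists of at most two unbroken blocks, and the block containing $r_q$ comes last. The permutation is therefore the identity, and $\wt{\bm a}=\lambda\bm a$ for some $\lambda\ne0$.

Now $\wt E_\tau=E_\tau$ for $\tau\le0$, so $\Gamma=\emptyset$ and $\wt E_1=E_1$. Thus $(\wt c_0,\wt c_1)=(1-\lambda a_1,\lambda c_1)$ is a multiple of $(1-a_1,c_1)$. As $c_1\ne0$, the multiple is $\lambda$, and the first coordinate gives $\lambda=1$.

\emph{Case 2: $k=1$ is unmatched.}
Then $\bm b_0\in\wt E_1$. Hence $\wt E_1\ne E_1$, and $2,\ldots,q-1$ are matched. By \eqref{eq:plane} there is some $\gamma\in\Gamma$. No true presample line lies in $E_1$, so some $\wt{\bm p}_\ell$ is a nonzero multiple of $(\gamma,\gamma-1+a_1,\gamma-1+a_2)$, and this $\wt{\bm p}_\ell$ is not a multiple of any $\bm p_k$.

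In particular $\wt{\bm a}\ne\bm0$, and its last nonzero coefficient provides a match for $\bm p_q=(a_q,0,0)$. The $q-1$ vectors $\wt{\bm p}_j$ with $j\ne\ell$ must therefore be nonzero multiples of $\bm p_2,\ldots,\bm p_q$ in some order. It follows that $\Gamma=\{\gamma\}$, and \eqref{eq:plane} shows that $\gamma^*$ exists and equals $\gamma$.

We have $\ell<q$, because $\wt{\bm p}_q$ is a multiple of $\bm p_q$. So $\wt{\bm p}_{\ell+1}$ is a multiple of $\bm p_i$ for some $i\ge2$. The last two entries of $\wt{\bm p}_\ell$ are the first two entries of $\wt{\bm p}_{\ell+1}$. Hence $(\gamma^*-1+a_1,\gamma^*-1+a_2)$ is a multiple of $(a_i,a_{i+1})$, contrary to (C3). Case 2 cannot occur, and $\wt{\bm a}=\bm a$. \hfill$\square$

\end{document}
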